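# On Universal Predictive Coding of Individual Sequences with Limited Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

Weissman and Merhav showed that a fixed-rate source code of limited delay can match, on every individual sequence, the best of finitely many stable differential pulse code modulators (DPCM). They asserted that a grid argument extends this to all stable DPCM codes of a given order. We determine when the whole class can be matched.

For real-valued sequences under squared error it cannot. At every rate $\log M$ and every fixed delay, the minimax redundancy is bounded away from zero, even relative to first-order DPCM with one fixed uniform quantizer.

For sequences of $b$-bit samples and a bounded Lipschitz distortion measure, we construct a code, randomized at the encoder only, whose expected redundancy on $N$ samples is $O((b/N)^{1/(2(s+3)^2)})$. Its reference class consists of all codes of the same rate and delay that have a uniformly stable linear decoder of order $s$ and an encoder making a bounded number of affine comparisons. The coefficients of these codes have unlimited precision. Consequently, the minimax redundancy relative to uniformly stable DPCM with interval quantizer cells vanishes under squared error if and only if $b=o(N)$.

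For first-order codes and a fixed finite alphabet, the redundancy is $O(N^{-1/4}\log^2N)$. At zero delay and one bit per sample, the exponent $1/4$ is optimal for a certain alphabet and weighted squared error.

## 1 Introduction

Predictive quantization is the standard way to compress a waveform under a tight delay constraint [10]. A linear filter predicts each sample from the earlier reconstructions, and the prediction error is quantized. The best filter and quantizer depend on the signal. It is therefore natural to ask for one adaptive code that does as well, on every signal, as the predictive code tuned to that signal in hindsight.

Linder and Lugosi [12] posed and solved this problem for scalar quantizers. Weissman and Merhav [21] solved it for every finite class of limited-delay codes with finite-memory decoders, and for every finite class of stable DPCM codes, with redundancy $O(N^{-1/3})$. Later work gave efficient implementations [8], treated noisy channels [16] and side information [20], and reduced the redundancy for finite-memory classes to $O(\sqrt{\log N/N})$ [9]. Causal quantization under a pointwise error constraint is considered in [6].

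The bounds for finite classes extend to an infinite class when a finite subclass approximates it. For DPCM, such an approximation is asserted without proof in [21, eq. (21)], and a redundancy of order $N^{-1/3}\log^2N$ is deduced in [21, eq. (22)]. However, the quantizer sits inside a feedback loop. An arbitrarily small change in a coefficient can change one decision, after which the two codes may follow different trajectories for a long time.

In the first part of this work, we show that no scheme overcomes this difficulty on real-valued sequences. During a pause in the signal, a DPCM code oscillates in one of two phases. A suitable source makes each pause read a new digit of the predictor coefficient. The best coefficient in hindsight then selects the right phase every time, which no code of bounded delay can do. In particular, the asserted extension in [21] is false. The theorems of [21] on finite classes are not affected.

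The second part concerns digital signals. A finite alphabet does not by itself reduce the problem to a small class. The filter state takes exponentially many values, and the number of distinct encoders on $N$ samples can be exponential in $N$. We nevertheless prove that universal coding is possible whenever the word length is $o(N)$. This holds for every order, and also for pole–zero predictors and tree-search encoders.

The idea is to approximate the decoders but imitate the encoders exactly. We show that $o(N)$ bits of advice enable a sequential machine to reproduce all decisions of any code in the class. The advice is then guessed by exponential weighting, and it is never transmitted. Two facts keep it short. Over a short window, the comparisons made by an encoder follow one of a few default patterns, except when the quantity compared has one of a few orders of magnitude. Over a long block, stability allows only a few surprises at each order of magnitude.

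Several ingredients come from earlier work. Binary search as an obstacle to on-line learning goes back to Littlestone [13]. Passing from sequential imitation to regret bounds is the method of [2, 19]. Our switching mechanism follows [7, 9]. The core estimate is related to the vanishing entropy of piecewise isometries [4], but it must hold uniformly over coefficients and inputs. Contraction alone cannot give it, since piecewise affine contractions can have positive entropy [11].

Section 2 formulates the problem, and Section 3 proves the converse. Section 4 gives a generic coding theorem, which Section 5 applies to sequences of finite precision. Section 6 treats two special cases with faster convergence. Two algebraic lemmas are proved in the Appendix.

## 2 Problem Formulation

We write $x_i^j=(x_i,\ldots,x_j)$ and $x^j=x_1^j$. Signs take values in $\{-,0,+\}$, and $\|\cdot\|$ is the maximum norm or the operator norm it induces.

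Fix integers $M\ge2$ and $d\ge0$. As in [21], a code $(E,D)\in\mathcal F^d$ sends $y_t=E_t(x^{t+d},U^t)\in\{1,\ldots,M\}$ and reconstructs $\hat x_t=D_t(y^t)$. The $U_t$ are independent uniform variables known only to the encoder. The code may depend on the horizon $N$. Its cumulative distortion is $\rho^N_{(E,D)}(\mathbf x)=\sum_{t\le N}\rho(x_t,\hat x_t)$. The minimax redundancy relative to a class $\mathcal A$, on an alphabet $\mathcal X\subset\mathbb R$, is

$$\mathcal R_N(\mathcal A,\mathcal X)=\inf_{(E,D)\in\mathcal F^d}\ \sup_{\mathbf x\in\mathcal X^\infty}\frac1N\Big[\mathbb E\rho^N_{(E,D)}(\mathbf x)-\inf_{(E',D')\in\mathcal A}\rho^N_{(E',D')}(\mathbf x)\Big].$$

The alphabet of $b$-bit samples is $\mathcal X_b=2^{-b}\mathbb Z\cap[0,1]$, where $b\ge1$.

A *linear feedback code* of order $s\ge1$ has a state $z_t\in\mathbb R^s$ that evolves by

$$z_0=0,\qquad z_t=Az_{t-1}+u_{y_t}. \tag{1}$$

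Its reconstruction $\hat x_t$ is the first coordinate of $z_t$. Its encoder evaluates $\kappa$ *tests* of the form

$$F_t=\langle e,z_{t-1}\rangle+\langle f,x_t^{t+d}\rangle+g, \tag{2}$$

each with its own coefficients $(e,f,g)$. The symbol $y_t$ is a fixed function of the signs of the tests. Given $K\ge1$ and $0<\alpha<1$, let $\mathcal L$ be the class of all such codes with

$$\|A^j\|\le K\alpha^j\quad(j\ge0),\qquad \|u_y\|\le K\quad(1\le y\le M). \tag{3}$$

The coefficients of the tests are unrestricted.

A DPCM code of order $s$ is given by

$$\hat x_t=\pi_t+Q(x_t-\pi_t),\qquad \pi_t=\sum_{j=1}^sh_j\hat x_{t-j}.$$

For $0<\delta<1$, let $\mathcal P(s,\delta)$ consist of these codes with $\sum_j|h_j|\le1-\delta$, where $Q$ has $M$ interval cells and levels in $[-1,1]$. The companion matrix satisfies $\|A\|\le1$ and $\|A^s\|\le1-\delta$. Hence $\mathcal P(s,\delta)\subset\mathcal L$ for $\kappa=M-1$ and suitable $K,\alpha$.

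Stable pole–zero decoders also have the form (1). An encoder that searches all continuations of length $d+1$ for the least squared error has the form (2), because the difference between two path errors is affine in $(z_{t-1},x_t^{t+d})$.

The reproduction alphabet is a bounded interval containing $[-K^2/(1-\alpha),K^2/(1-\alpha)]$. We assume throughout that

$$0\le\rho(x,\hat x)\le B,\qquad |\rho(x,\hat x)-\rho(x,\hat x')|\le B|\hat x-\hat x'|. \tag{4}$$

From Section 4 on, constants denoted by $C$ or implied by $O(\cdot)$ depend only on $M,d,s,\kappa,K,\alpha,B$, unless stated otherwise.

## 3 A Converse for Real-Valued Sequences

Let $Q$ be the nearest-neighbor quantizer with levels $(2j-1)/(2M)$, $1\le j\le M$. Let $\mathcal H\subset(0,1/(4M)]$ be an interval of positive length. Denote by $\mathcal A_{\mathcal H}$ the family

$$\hat x_t=h\hat x_{t-1}+Q(x_t-h\hat x_{t-1}),\qquad h\in\mathcal H.$$

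**Theorem 1** *Let $\rho$ be the squared error. For every $M\ge2$, $d\ge0$ and $\mathcal H$ as above, there are $c>0$ and $b_0$ such that, for all $N\ge2d+3$ and $b\ge b_0$,*

$$\mathcal R_N(\mathcal A_{\mathcal H},\mathcal X_b)\ge c\min\{1,b/N\}-4^{-b}.$$

*In particular, $\mathcal R_N(\mathcal A_{\mathcal H},[0,1])\ge c$. Both bounds remain valid if the encoder and decoder share unlimited randomness.*

*Discussion:* The reference codes have zero delay, whereas their competitor may look $d$ samples ahead and use any decoder. Every $\mathcal P(s,\delta)$ contains some $\mathcal A_{\mathcal H}$, and so does the DPCM class of [21] when $s\ge1$ and $\delta<1$.

The proof bounds an average over a random source, so it suffices to consider deterministic codes. We multiply all amplitudes by $2M$. The levels become $1,3,\ldots,2M-1$, and the thresholds become $2,4,\ldots,2M-2$. By clipping, we may assume that all reconstructions lie in $[0,2M]$.

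### A An Idealized Source

Fix $h$ in the interior of $\mathcal H$. Divide time into frames of length $n=2d+3$. Each frame is independently declared *idle* with probability $\epsilon$. Positions $d+2,\ldots,2d+2$ of an idle frame form a *pause*.

We define a source $x_t$ together with a *reference path* of levels $a_t$. The output of this path is $w_t=hw_{t-1}+a_t$, with $w_0=0$.

- Outside pauses, the $a_t$ are independent and uniform over the levels, and $x_t=w_t$.
- In a pause, $x_t=hx_{t-1}+2$. The $a_t$ run through $2+\xi,2-\xi,2+\xi,\ldots$, where $\xi=\pm1$ is a fresh fair coin.

At the $j$-th position of a pause,

$$w_t-x_t=\xi(-1)^{j-1}r_j,\qquad r_1=1,\quad r_{j+1}=1-hr_j.$$

The reference path therefore has distortion $\Delta^*=\sum_{j\le d+1}r_j^2$ on an idle frame, and zero on any other frame.

At the first position of a pause, $x_t-hw_{t-1}=2$, which is a tie for $Q$. At every other time, $x_t-hw_{t-1}$ lies in the cell of $a_t$, at distance at least $h/2$ from the thresholds. Thus the reference path is the DPCM path with ties broken by the coins. The source reveals a coin only at the last position of its frame.

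**Lemma 2** *There are $\epsilon,c_1>0$ such that, for every $J\ge1$, the expected distortion of any delay-$d$ code on the first $J$ frames exceeds that of the reference path by at least $c_1J$.*

*Proof:* *Step 1: the reference path is the unique best path.* Number the positions of an idle frame $1,\ldots,n$. Consider a path of levels $\sigma_2,\ldots,\sigma_n$, with output $\tilde x_1=x_1$ and $\tilde x_t=h\tilde x_{t-1}+\sigma_t$. Let $p_j$ be its absolute error at the $j$-th position of the pause. Put

$$g_1=p_1-1,\qquad g_j=p_j-(1-hp_{j-1})\quad(j\ge2).$$

In a pause, the error is multiplied by $h$ and then changed by the odd integer $\sigma_t-2$. Hence $g_j\ge0$ for $j\ge2$, and $g_1\ge-2Mh\ge-1/2$. Moreover $g_1\ge0$ if the path agrees with the reference path before the pause.

We have $p_j=r_j+\sum_{i\le j}(-h)^{j-i}g_i$. By convexity,

$$\sum_jp_j^2\ge\Delta^*+2\sum_ig_iR_i,\qquad R_i=\sum_{j=i}^{d+1}(-h)^{j-i}r_j.$$

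Since $h\le1/8$ and $r_j\in[1-h,1]$, each $R_i$ lies in $[1/2,2]$. A first disagreement before the pause costs at least $4$, while the pause can save at most $2$.

It follows that every path costs at least $\Delta^*$. Equality requires agreement before the pause and $g_j=0$ for all $j$. These conditions leave only the two alternating phases. In the wrong phase, the error at position $n$ is $\pm2hr_{d+1}$ plus an even integer, which is nonzero. In the right phase, it vanishes only if $\sigma_n=a_n$.

The errors take finitely many values, independently of the state at the start of the frame. So there is $\gamma\in(0,1]$ such that every path other than the reference path costs at least $\Delta^*+\gamma$.

*Step 2: a good code uses every channel word.* Let $\Delta_k$ be the distortion of the code on frame $k$, and let $Y_k$ be the channel word of that frame. Draw $k$ uniformly from $\{1,\ldots,J\}$. Suppose that

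$$\mathbb E\Delta_k<\epsilon(\Delta^*+\gamma/4). \tag{5}$$

We derive a contradiction for small $\epsilon$. Below, $o(1)$ refers to $\epsilon\to0$ and is uniform in $J$ and in the code.

The reference words of different frames are independent, and each has entropy at least $(1-\epsilon)n\ln M$. Outside pauses, $|x_t-a_t|\le1/2$. Rounding the reconstructions to the nearest levels therefore recovers the reference word of frame $k$, except with probability at most $\epsilon+4\mathbb E\Delta_k=o(1)$. By Fano's inequality,

$$\frac1J\sum_{j=1}^JH(Y_j\mid Y^{j-1})=\frac1JH(Y^J)\ge n\ln M-o(1).$$

Apply the inequalities of Pinsker and Markov. With probability $1-o(1)$ over $(k,Y^{k-1})$, every one of the $M^n$ words has conditional probability at least $M^{-n}/2$.

*Step 3: a good code can only follow paths.* Call the output on a frame *admissible* if $\hat x_t-h\hat x_{t-1}$ is within $2\epsilon^{1/4}$ of a level at positions $2,\ldots,n$. This holds whenever the frame is not idle and $\Delta_k\le\sqrt\epsilon$. By (5), it holds with probability $1-o(1)$.

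Hence, with probability $1-o(1)$ over $(k,Y^{k-1})$, the conditional probability of an inadmissible output is less than $M^{-n}/2$. Together with Step 2, this shows that, with probability $1-o(1)$, *all* channel words give admissible outputs.

Let $\mathcal G$ be the event that this happens and that the absolute error at position $1$ is at most $\epsilon^{1/4}$. Then $\Pr(\mathcal G)=1-o(1)$. Given $k$, this event depends on the source only up to position $d+1$. It is therefore independent of whether the frame is idle.

Condition on $\mathcal G$ and on an idle frame. Rounding $\hat x_t-h\hat x_{t-1}$ gives a path whose output is within $3\epsilon^{1/4}$ of the output of the code. Its level at position $d+2$ depends on the source only up to position $2d+2$, so it is independent of $\xi$. With probability at least $1/2$, this path differs from the reference path. By Step 1,

$$\mathbb E\Delta_k\ge\epsilon\,(\Delta^*+\gamma/2-o(1)).$$

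This contradicts (5) for small $\epsilon$. The lemma follows with $c_1=\epsilon\gamma/4$. □

### B Storing the Coins in the Predictor Coefficient

*Proof of Theorem 1:* Choose a small $\eta>0$ with $I_0=(h-\eta,h)\subset\mathcal H$. The grid step after scaling is $\beta=2M2^{-b}$. Put $J=\min\{\lfloor N/n\rfloor,\lfloor b/2\rfloor\}$, and take $b_0\ge2$ so large that $\beta\le\eta3^{-J}/6$ whenever $b\ge b_0$.

We turn the first $J$ frames of $\mathbf x$ into a grid-valued sequence $\mathbf x'$. Along the way we maintain an open interval $I$, initially $I_0$, such that every code with coefficient $h'\in I$ has so far followed the reference path on $\mathbf x'$. The prediction of such a code is

$$\pi_t(h')=\sum_{i=1}^{t-1}a_{t-i}(h')^i.$$

It is within $O(\eta)$ of $hw_{t-1}$. For $t\ge2$, its derivative in $h'$ is at least $1$.

If $t$ is not the first position of a pause, let $x'_t$ be the grid point nearest to $x_t$. For small $\eta$, the margin $h/2$ ensures that all codes in $I$ choose $a_t$.

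At the first position of a pause, let $x'_t$ be the grid point nearest to $2+\pi_t(\bar h)$, where $\bar h$ is the midpoint of $I$. Since $\beta\le|I|/6$, the lower third of $I$ chooses level $3$ and the upper third chooses level $1$. Replace $I$ by the third that chooses $2+\xi$.

After $J$ frames, let $h'$ be the midpoint of $I$. Continue its path with level $1$, and let $x'_t$ be the grid point nearest to its output. The code with coefficient $h'$ follows this continuation, with distortion at most $\beta^2$ per sample.

Each $x'_t$ is a function of $x^t$, because every coin is revealed before the next pause. A delay-$d$ code for $\mathbf x'$ therefore induces a delay-$d$ code for $\mathbf x$. On the first $J$ frames, $|x'_t-x_t|=O(\eta)$, and the output of the code $h'$ is within $O(\eta)$ of $w_t$.

By Lemma 2, the expected excess distortion of any code over the code $h'$ is at least

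$$J(c_1-O(n\eta))-N\beta^2.$$

Choose $\eta$ so that the first term is at least $Jc_1/2$, and divide by $4M^2N$. This proves the first bound. The second follows by letting $b\to\infty$. □

## 4 Generic Result

Let $\mathcal E$ be a finite set of deterministic delay-$d$ encoders. We say that $\mathcal E$ *imitates* a code on $\mathbf x$ if some member of $\mathcal E$ produces the same channel symbols $y^N$ on $\mathbf x$. That member may depend on the whole of $\mathbf x$.

**Theorem 3** *Let $N\ge2$ and $0<\varepsilon\le1/2$, and suppose that $\ln(N|\mathcal E|)\le\varepsilon N$. There is a code $(E,D)\in\mathcal F^d$ such that*

$$\frac1N\Big[\mathbb E\rho^N_{(E,D)}(\mathbf x)-\rho^N_{(E',D')}(\mathbf x)\Big]\le C\sqrt{\varepsilon\ln(1/\varepsilon)}$$

*for every $\mathbf x$ and every $(E',D')\in\mathcal L$ that $\mathcal E$ imitates on $\mathbf x$.*

*Discussion:* The scheme is essentially that of György and Neu [9]. What matters here is that only the identity of the decoder is sent. The set $\mathcal E$ may therefore be of any subexponential size.

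*Proof:* Two matrices satisfying (3) obey $\|A^j-\tilde A^j\|\le jK^2\alpha^{j-1}\|A-\tilde A\|$. An $\varepsilon$-net of the admissible parameters $(A,u_1,\ldots,u_M)$ thus gives a set $\mathcal D$ of $\varepsilon^{-O(1)}$ decoders. Every decoder of $\mathcal L$ is within $O(\varepsilon)$ of one of them, uniformly over channel sequences.

Choose an integer $\lambda=O(\ln(1/\varepsilon))$ with $\alpha^\lambda\le\varepsilon$ and $M^\lambda\ge\max\{|\mathcal D|,1/\varepsilon\}$. Truncate the impulse responses in $\mathcal D$ to $\lambda$ terms. This adds an error of $O(\varepsilon)$. By (4), some pair in $\mathcal E\times\mathcal D$ has distortion on $\mathbf x$ within $O(\varepsilon N)$ of that of $(E',D')$.

Let $\rho_t(i)$ be the distortion of pair $i$ at time $t$. Let $p_t(i)$ be the probability proportional to $\exp(-\eta\sum_{j<t}\rho_j(i))$. The encoder draws $I_1$ from $p_1$. It keeps $I_{t+1}=I_t$ with probability $e^{-\eta\rho_t(I_t)}$, and otherwise redraws from $p_{t+1}$ [7].

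By induction, $I_t$ has law $p_t$. The expected number of redraws is at most $\eta BN$. The exponential weighting bound [5, Theorem 2.2] gives

$$\mathbb E\sum_{t\le N}\rho_t(I_t)\le\min_i\sum_{t\le N}\rho_t(i)+\frac{\ln(|\mathcal E||\mathcal D|)}\eta+\frac{\eta B^2N}8. \tag{6}$$

Call the symbol produced at time $t$ by the encoder of $I_t$ the *nominal* symbol.

Divide time into slots of length $\lambda$. The first slot carries an independent uniformly random word, the *marker*. A slot that equals the marker, and is not itself an index slot, is followed by an *index slot*. In an index slot, the encoder announces the decoder of the pair that is current at the start of the slot.

At the start of any other slot, the encoder compares the current decoder with the last one announced. If they differ, it sends the marker. Otherwise it sends the nominal symbols. The receiver always applies the last announced decoder to the last $\lambda$ symbols received.

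Consider four consecutive slots containing no redraw, in none of which the nominal word equals the marker. By the end of the second slot the right decoder is in force, and the last two slots carry nominal symbols. Throughout the fourth slot, the reconstruction is therefore that of the pair $I_t$.

A given nominal word equals the marker with probability at most $\varepsilon$. So the expected number of times at which the reconstruction differs from that of $I_t$ is $O(\lambda+\eta\lambda N+\varepsilon N)$.

Both $\lambda$ and $\ln(|\mathcal E||\mathcal D|)$ are $O(\varepsilon N)$. Together with (6), the excess distortion per sample is $O(\varepsilon/\eta+\eta\lambda+\varepsilon)$. Take $\eta=\sqrt{\varepsilon/\lambda}$. □

## 5 Sequences of Finite Precision

**Theorem 4** *For every distortion measure satisfying (4), and all $N,b\ge1$,*

$$\mathcal R_N(\mathcal L,\mathcal X_b)\le C\,(b/N)^{1/(2(s+3)^2)}.$$

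*For an arbitrary finite alphabet $\mathcal X\subset\mathbb R$, the same bound holds with $b=1$ and with $C$ depending also on $|\mathcal X|$.*

Theorems 1 and 4 together locate the boundary of universal predictive coding. The redundancy relative to $\mathcal P(s,\delta)$ is nonnegative under squared error, as the zero sequence shows.

**Corollary 5** *Fix $M\ge2$, $d\ge0$, $s\ge1$ and $0<\delta<1$, and let $\rho$ be the squared error. Then $\mathcal R_N(\mathcal P(s,\delta),\mathcal X_{b_N})\to0$ if and only if $b_N/N\to0$.*

*Discussion:* No arithmetic or genericity condition is placed on the coefficients of the reference codes. We do not claim that the exponent in Theorem 4 is optimal, or that the code is computationally efficient.

The rest of this section constructs the set $\mathcal E$ required by Theorem 3. For an arbitrary finite alphabet, read $b=1$ throughout and let the constants depend on $|\mathcal X|$.

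### A Reduction to a Known Code

Fix a block length $L$. Call a pair $(x^{L+d},y^L)$ *feasible* for a code if its encoder produces $y^L$ on $x^{L+d}$ from some initial state in $\mathbb R^s$.

**Lemma 6** *The codes in $\mathcal L$ have at most $\exp O(L+\ln|\mathcal X|)$ different sets of feasible pairs.*

*Proof:* Fix the input, the channel symbols, and a sign for every test at every time. This gives a system of linear equalities and strict inequalities in the initial state. By Helly's theorem, the system is solvable if and only if each subsystem of at most $s+1$ constraints is solvable. Over all choices, the number of such subsystems is

$$O\big(M^L(3\kappa L|\mathcal X|^{d+1})^{s+1}\big).$$

By quantifier elimination, the solvability of a subsystem is determined by the signs of $O(1)$ polynomials of degree $O(1)$ in its coefficients. These coefficients are polynomials of degree $O(L)$ in the $O(1)$ real parameters of the code.

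For fixed $p$, any $m$ polynomials of degree at most $k$ in $p$ real variables have $O((mk)^p)$ sign vectors [17]. There are $O(1)$ rules mapping test signs to channel symbols. The sign vector and the rule determine the set of feasible pairs. □

Suppose that for each single code we can find at most $e^\Lambda$ delay-$d$ encoders which, between them, produce all its feasible pairs. Choose one representative code for each set of feasible pairs. Let a member of $\mathcal E$ consist of a representative and, for each block, one of the encoders belonging to that representative.

Every block produced by a code in $\mathcal L$ is feasible for its representative. Hence $\mathcal E$ imitates every code in $\mathcal L$ on every sequence, and

$$\ln|\mathcal E|\le O(L+\ln|\mathcal X|)+\lceil N/L\rceil\Lambda. \tag{7}$$

It remains to imitate a known code from an unknown state $z$. We describe the imitating encoders as one sequential machine with an advice string. The advice may depend on the whole block, and $e^\Lambda$ bounds the number of advice strings. Fixing the string gives a delay-$d$ encoder.

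It suffices to reproduce the signs of each test separately. Number the times in a block from $0$, and put $v_t=(A^{\mathsf T})^te$. Then

$$F_t=\langle v_t,z\rangle+G_t,\qquad G_t=\sum_{j<t}\langle v_{t-1-j},u_{y_j}\rangle+\langle f,x_t^{t+d}\rangle+g. \tag{8}$$

A machine that has reproduced the earlier channel symbols knows $G_t$ at time $t$.

### B Short Windows

We use a weighted form of the maximum-volume basis, also known as a barycentric spanner [1].

**Lemma 7** *Let $(v_j)$ be a finite family in $\mathbb R^p$, and let $(F_j)$ be real numbers.*

*(a) The family contains a basis $(v_i)_{i\in\mathcal B}$ of its span such that the expansions $v_j=\sum_{i\in\mathcal B}c_{ji}v_i$ satisfy $|c_{ji}F_i|\le|F_j|$ for all $i,j$.*

*(b) Suppose that $F_j=\langle v_j,\omega\rangle$ for a fixed $\omega$. There are $\beta_1,\ldots,\beta_p>0$ such that every nonzero $|F_j|$ lies in $[\beta_i|\Delta|,\,p\beta_i|\Delta|]$, for some $i$ and some nonzero minor $\Delta$ of the matrix with rows $v_j$.*

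*Proof:* For $\tau>0$, choose a basis maximizing $|\det(v_i)_{i\in\mathcal B}|/\prod_{i\in\mathcal B}(|F_i|+\tau)$, with the determinant taken in the span. Replacing $v_i$ by $v_j$ multiplies the determinant by $c_{ji}$. Thus $|c_{ji}|(|F_i|+\tau)\le|F_j|+\tau$. One basis is maximal along a sequence $\tau\to0$, which proves (a).

In (b), $F_j=\sum_ic_{ji}F_i$. The largest term has modulus between $|F_j|/p$ and $|F_j|$. By Cramer's rule, $c_{ji}$ is, up to sign, a minor divided by a fixed nonzero minor of the basis. □

**Lemma 8** *Fix a code, one of its tests, and an integer $\ell\ge2$. There are $O(\ell^s)$ default patterns in $\{-,0,+\}^\ell$, and $O(\ell^{s+2})$ bands $[\beta,H\beta]$ with $\beta>0$ and $\ln H=O(\ell\ln\ell+b)$, having the following property. For every initial state and input, some default pattern agrees with $\operatorname{sgn}F_t$ at all times $0\le t<\ell$ at which $|F_t|$ lies in no band.*

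*Proof:* The default patterns are the sign vectors of $(\langle v_t,\zeta\rangle)_{t<\ell}$, for $\zeta\in\mathbb R^s$. There are $O(\ell^s)$ of them.

Given an initial state and input, apply Lemma 7(a) to $(v_t,F_t)_{t<\ell}$. Choose $\zeta$ with $\langle v_i,\zeta\rangle=F_i$ for all $i\in\mathcal B$. Then $|\langle v_t,\zeta\rangle|\le s|F_t|$ for every $t<\ell$. The initial state cancels from the residual

$$P_t=F_t-\langle v_t,\zeta\rangle=G_t-\sum_{i\in\mathcal B}c_{ti}G_i.$$

If $F_t$ and $\langle v_t,\zeta\rangle$ have different signs, then $F_t\ne0$ and

$$|F_t|\le|P_t|\le(s+1)|F_t|. \tag{9}$$

It is therefore enough to cover all possible nonzero residuals by bands.

There are $O(\ell^{s+1})$ choices of $(t,\mathcal B)$, and each determines the coefficients $c_{ti}$. Fix one choice. By (8), $P_t$ is the inner product of a fixed real vector with an integer vector of dimension $p=O(\ell)$. The integer vector has entries $0$ or $1$, except in $O(1)$ fixed coordinates, which contain source samples multiplied by $2^b$. For an arbitrary finite alphabet, use indicators of the source letters in place of these coordinates.

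A nonzero minor formed from these integer vectors has modulus between $1$ and $p!\,2^{O(b)}$. By Lemma 7(b), the nonzero values of $|P_t|$ lie in $p$ bands of the stated logarithmic width. Take the union over $(t,\mathcal B)$, and extend each band downward by the factor $s+1$ from (9). □

### C Long Blocks

The next lemma says that, along suitable arithmetic progressions, any $s$ earlier tests control the effect of the initial state on a later test. It is proved in the Appendix.

**Lemma 9** *Fix a code in $\mathcal L$, a test, an integer $n\ge2$ and a number $H\ge1$. There is a positive integer $q=O(n^s\ln(nH))$ with the following property. Whenever $s\le t_1<\cdots<t_s<t$ are congruent modulo $q$ and $t-t_1<nq$, there are real $c_1,\ldots,c_s$ with*

$$v_t=\sum_{i=1}^sc_iv_{t_i},\qquad\sum_{i=1}^s|c_i|\le\frac1{3H}.$$

*Proof of Theorem 4:* Put

$$\ell=\big\lfloor(N/b)^{1/((s+2)^2+2)}\big\rfloor,\qquad n=\ell^{s+3},\qquad L=b\,\ell^{(s+2)^2+1}.$$

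Then $L\le N/\ell$. We may assume that $\ell$ exceeds any given constant, since otherwise the theorem follows from $\rho\le B$.

Fix a code and a test. Take the bands from Lemma 8 and $q$ from Lemma 9. Since $\ln(nH)=O(b\ell^2)$ and $L=b\ell^2n^{s+1}$, we have $q=O(L/n)$. Partition the times $s,\ldots,L-1$ into at most $L/n+q$ progressions, each with difference $q$ and at most $n$ terms.

The advice supplies the first $s$ signs. It also supplies a default pattern, as in Lemma 8, for each of the $L/\ell$ consecutive windows of the block. The bands are the same in all windows, because the code is time-invariant.

For every progression and every band, the machine keeps a list of times, initially empty. A time is entered only if it belongs to that progression and $|F_t|$ lies in that band. A list is *full* when it has $s$ entries. At a time $t\ge s$, the machine acts as follows.

1. For each full list $t_1,\ldots,t_s$ of the progression of $t$, with band $[\beta,H\beta]$, it takes the coefficients of Lemma 9 and computes
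$$\tilde F=G_t-\sum_ic_iG_{t_i}=F_t-\sum_ic_iF_{t_i}.$$
Here $|\tilde F-F_t|\le\beta/3$. If $|\tilde F|>\beta/3$ for some such list, the machine uses $\operatorname{sgn}\tilde F$, which is correct.
2. Otherwise it uses the default sign, unless the advice contains a *correction* at $t$.

A correction is included exactly when rule 2 applies and the default sign is wrong. It specifies the true sign and a band containing $|F_t|$, which exists by Lemma 8. The time $t$ is then entered in the corresponding list.

That list cannot already be full. If it were, then $|\tilde F|\ge|F_t|-\beta/3\ge2\beta/3$, and rule 1 would have applied. The number of corrections is therefore at most

$$s\cdot O(\ell^{s+2})\cdot(L/n+q)=O(L/\ell).$$

The set of correction times can be described in $O(L\ln\ell/\ell)$ bits. So can the signs and bands of the corrections, and the default patterns.

Running the $\kappa$ tests together reproduces the channel symbols, by induction on $t$. Thus $\Lambda=O(L\ln\ell/\ell)$, and (7) gives $\ln(N|\mathcal E|)=O(N\ln\ell/\ell)$. Theorem 3 now yields

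$$\mathcal R_N(\mathcal L,\mathcal X_b)=O(\ell^{-1/2}\ln\ell).$$

This implies the stated bound, because $(s+2)^2+2<(s+3)^2$. □

## 6 Two Special Cases

### A First-Order Codes

For $s=1$ and a fixed alphabet, we can identify the best exponent that holds for all distortion measures satisfying (4).

**Theorem 10** *(a) Let $s=1$, let $\mathcal X$ be finite, and let $\rho$ satisfy (4). Then, for $N\ge2$,*

$$\mathcal R_N(\mathcal L,\mathcal X)\le CN^{-1/4}\ln^2N,$$

*where $C$ depends also on $|\mathcal X|$.*

*(b) Let $M=2$ and $d=0$. There are an eight-letter alphabet $\mathcal X$, a weight $w:\mathcal X\to\{0,1\}$ and $c>0$ such that, for $\rho(x,\hat x)=w(x)(x-\hat x)^2$ and all large $N$,*

$$\mathcal R_N(\mathcal P(1,1/2),\mathcal X)\ge cN^{-1/4}(\ln N)^{-1/2}.$$

Thus a class with finitely many real parameters can have redundancy much larger than $N^{-1/2}$, even on a fixed alphabet. The optimal exponent for unweighted squared error remains open.

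Part (a) uses the following arithmetic fact, proved in the Appendix.

**Lemma 11** *Let $0<|h|\le\alpha$ and $n\ge2$. Consider the integer polynomials $W$ of degree at most $n$ whose coefficients have absolute sum at most $n^a$, and for which $W(h)\ne0$. The values $\ln|W(h)|$ lie in $O(\ln n)$ intervals, each of length $O(n\ln^2n\,\ln(1/|h|))$. The constants depend only on $a$ and $\alpha$.*

*Proof of Theorem 10(a):* We bound $\Lambda$ in (7). Fix a code, with $A=(h)$, and a test. If $eh=0$, only the first sign can depend on the initial state $z$. Otherwise, (8) shows that the test compares $z$ with the known point $\zeta_t=-G_t/(eh^t)$.

There are finitely many feasible pairs, so we may assume that $z$ lies in a known bounded open interval $I$. The machine guesses each sign as if $z$ were the midpoint of $I$. The advice corrects the wrong guesses.

If a corrected sign is zero, then $z=\zeta_t$ and no more advice is needed. Otherwise the machine replaces $I$ by the component of $I\setminus\{\zeta_t\}$ containing $z$. This component is no longer than the other one, since it does not contain the midpoint.

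Let $t_1<t_2<\cdots$ be the correction times. Put $m_j=t_{j+1}-t_j$ and $\delta_j=|\zeta_{t_{j+1}}-\zeta_{t_j}|>0$. The interval kept at time $t_j$ has $\zeta_{t_j}$ as an endpoint. The next interval therefore has length at most $\delta_j$, and $\delta_{j+1}\le\delta_j$. Define

$$P_j=G_{t_{j+1}}-h^{m_j}G_{t_j}.$$

Then $|P_j|=|eh^{t_{j+1}}|\delta_j$, so

$$0<|P_j|\le|h|^{m_j}|P_{j-1}|. \tag{10}$$

All channel symbols before time $t_j$ cancel from $P_j$. Hence $P_j=\sum_{i=1}^pW_i(h)\omega_i$, where $p=M+|\mathcal X|^{d+1}$. The fixed numbers $\omega_i$ are the $eu_y$ and the possible values of $\langle f,x_t^{t+d}\rangle+g$. Each $W_i$ has degree at most $m_j$ and coefficients in $\{0,\pm1\}$.

Consider the indices with $\ell/2<m_j\le\ell$, where $\ell\le2L$ is a power of two. The minors formed from the vectors $(W_i(h))_{i\le p}$ are values at $h$ of integer polynomials. These have degree at most $p\ell$ and absolute coefficient sum at most $p!(\ell+1)^p$.

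By Lemmas 7(b) and 11, the numbers $\ln|P_j|$ lie in $O(\ln L)$ intervals of length $O(\ell\ln^2L\,\ln(1/|h|))$. By (10), they are at least $(\ell/2)\ln(1/|h|)$ apart. So there are $O(\ln^3L)$ such indices.

Summing over $\ell$ gives $O(\ln^4L)$ corrections, and hence $\Lambda=O(\ln^5L)$. With $L=\lceil\sqrt N\ln^2N\rceil$, (7) gives $\ln|\mathcal E|=O(\sqrt N\ln^3N)$. Theorem 3 completes the proof. □

*Proof of Theorem 10(b):* Give weight one to the letters $0,\pm4/3$, and weight zero to $\pm2,\pm1/2,1/10$. Use the codes with $h=1/2$, levels $\pm1$ and threshold $\tau\in(0,1/20)$. Their predictions satisfy

$$\pi_{t+1}=(\pi_t+\sigma_t)/2\in[-1,1],$$

where $\sigma_t=1$ if $x_t-\pi_t\ge\tau$, and $\sigma_t=-1$ otherwise. We need three elementary observations.

- The letters $\pm2$ force $\sigma_t=\pm1$. Thus $k$ of them can bring the prediction within $2^{1-k}$ of any target in $[-1,1]$.
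- The letter $1/10$ maps each of $V_+=[1/10,1]$ and $V_-=[-4/5,0]$ into the other. It halves the distance to the corresponding point of the cycle $\pm1/3$.
- Take two predictions sufficiently close to $1/3$ and $-1/3$. Each of the words $(4/3,1/2)$, $(-4/3,-1/2)$ and $(0,1/10)$ sends one of them into $V_+$ and the other into $V_-$.

The source has $J=\lfloor\sqrt N/4\rfloor$ stages. We maintain an interval $I$ of thresholds, initially $(0,1/20)$, which shrinks by a factor of three in each stage.

A stage begins with $2J+8$ forcing letters. They bring the prediction to a distance less than $|I|/6$ from $1/10-\bar\tau$, where $\bar\tau$ is the midpoint of $I$. The letter $1/10$ follows. It sends the codes in the lower third of $I$ into $V_+$, and those in the upper third into $V_-$.

Next come $m=\lfloor\sqrt N/(\lceil\log_2N\rceil+2)\rfloor$ rounds. A round consists of $\lceil\log_2N\rceil$ copies of $1/10$, followed by one of the three words above, chosen uniformly and independently.

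When the letter of weight one arrives, the two groups have predictions within $O(1/N)$ of $1/3$ and $-1/3$, in some order. Up to $O(1/N)$, their distortions on the letters $(-4/3,0,4/3)$ are $(4/9,4/9,0)$ and $(0,4/9,4/9)$. Each has mean $8/27$. Their difference is uniform on $\{0,\pm4/9\}$, independently of the past.

The better group over the stage therefore has expected distortion at most $8m/27-c'\sqrt m+O(m/N)$, for an absolute $c'>0$. Replace $I$ by that group. A threshold in the final interval belongs to the better group in every stage. The stages use at most $N$ samples, and we fill the rest with letters of weight zero.

At any time, a zero-delay code has two available reconstructions, determined before the current letter is drawn. The best two-point quantizer for the uniform law on $\{0,\pm4/3\}$ has distortion $8/27$. The expected excess distortion of any code is thus at least $c'J\sqrt m-O(1)$, as required. □

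### B Sources with a Density

A small amount of continuous noise in the source also removes the obstruction of Section 3. This follows from Theorem 3 by the usual argument of smoothed on-line learning [18, 3]. Distortion is measured here against the sequence that the encoder observes.

**Corollary 12** *Let $X_1,X_2,\ldots$ take values in $[0,1]$, each with conditional density at most $\Gamma$ given its predecessors. For $N\ge2$, there is a zero-delay code, depending on the source only through $\Gamma$, whose expected squared error per sample exceeds that of the best code of $\mathcal P(s,\delta)$ in hindsight by $O(N^{-1/2}\ln(N\Gamma))$.*

*Proof:* The thresholds may be restricted to a bounded range, so the class has $p=s+2M-1$ bounded parameters. Take an $\eta$-net of size $O(\eta^{-p})$. Let $\mathcal E$ consist of the encoders of the net, each with at most $p$ specified decisions overridden. An overriding symbol is also fed to the predictor.

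Suppose that some code is not imitated. Following its channel sequence with the nearest net point then requires at least $p+1$ overrides. At each of them, the prediction error of the net point is within $O(\eta)$ of one of its thresholds.

Fix the net point and the times and symbols of the first $p+1$ overrides. By successive conditioning, this event has probability $O((\Gamma\eta)^{p+1})$. A union bound gives total probability $O(\eta(N\Gamma)^{p+1})$.

With $\eta=(N\Gamma)^{-p-2}$, this probability is $O(1/N)$, and $\ln|\mathcal E|=O(\ln(N\Gamma))$. Apply Theorem 3. If its condition $\varepsilon\le1/2$ fails, the claimed bound is trivial. □

## Appendix: Proofs of the Algebraic Lemmas

*Proof of Lemma 9:* Let $\lambda_1,\ldots,\lambda_r$ be the nonzero eigenvalues of $A$, with multiplicity, in order of decreasing modulus. By (3), $|\lambda_k|\le\alpha$. If $r=0$, then $v_t=0$ for $t\ge s$ and there is nothing to prove.

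Choose a positive integer $m=O(\ln(nH))$ with $2sn^{s^2}\alpha^m\le1/(3H)$. By Dirichlet's theorem on simultaneous approximation, there is $1\le q'\le(6sn)^s$ such that, for $q=mq'$ and $\mu_k=\lambda_k^q$,

$$|\arg\mu_k|\le\frac\pi{3sn}\qquad(1\le k\le r). \tag{A 1}$$

Write the last $r+1$ of the given times as $t_1+qn_0<\cdots<t_1+qn_r=t$, so that $0\le n_0<\cdots<n_r<n$. Let $S_i(\mu)$ be the Schur polynomial obtained by dividing $\det(\mu_k^{n_j})_{j\ne i}$ by the Vandermonde determinant. Denote its partition by $\nu^{(i)}$.

Adjoin a variable $X$ to $\mu_1,\ldots,\mu_r$, and expand the resulting alternating determinant along the row of $X$. This shows that

$$\prod_{k=1}^r(X-\mu_k)\quad\text{divides}\quad\sum_{i=0}^r(-1)^iS_i(\mu)X^{n_i}.$$

The divisibility holds for polynomials in $X$ and $\mu$, so it remains valid when some $\mu_k$ coincide. By the Cayley–Hamilton theorem, $A^s\prod_k(A^q-\mu_kI)=0$. Since $t_1\ge s$,

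$$\sum_{i=0}^r(-1)^iS_i(\mu)\,v_{t_1+qn_i}=0. \tag{A 2}$$

We use the following standard facts [14, Chapter I]. A Schur polynomial with partition $\nu$ has nonnegative integer coefficients and contains the monomial $\mu^\nu$. All its exponent vectors are dominated by $\nu$. The sum of its coefficients is $\prod_{j<k}(\nu_j-\nu_k+k-j)/(k-j)$, which is at most $n^{s^2}$ here. Since the $|\mu_k|$ are nonincreasing, these facts give

$$|S_i(\mu)|\le n^{s^2}|\mu^{\nu^{(i)}}|.$$

Every monomial of $S_r$ has degree at most $sn$. By (A 1), its argument lies in $[-\pi/3,\pi/3]$. Taking real parts gives

$$|S_r(\mu)|\ge\tfrac12|\mu^{\nu^{(r)}}|>0.$$

For $i<r$, the partition $\nu^{(i)}$ strictly contains $\nu^{(r)}$. Hence $|S_i(\mu)/S_r(\mu)|\le2n^{s^2}\alpha^q\le1/(3sH)$. These ratios are real, because the multiset of the $\mu_k$ is closed under conjugation. Solving (A 2) for $v_t$ proves the lemma. □

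*Proof of Lemma 11:* The argument is the classical observation that at most one algebraic number of given complexity can be extremely close to $h$.

The Mahler measure of $W$ is at most $n^a$. It equals $|c|\prod_\xi\max\{1,1/|\xi|\}$, where $c$ is the lowest nonzero coefficient and $\xi$ runs over the nonzero roots. Call a nonzero root *inner* if $|\xi|\le\sqrt\alpha$. Since $|c|\ge1$, each $W$ has $O(\ln n)$ inner roots, counted with multiplicity.

The roots of a squarefree integer polynomial of degree $k\ge2$ and Mahler measure $\mathsf M$ are at least $k^{-(k+2)/2}\mathsf M^{1-k}$ apart [15]. Apply this to the squarefree part of a product of two polynomials in the family. Any two distinct roots occurring in the family are then at least $\sigma=\exp(-O(n\ln n))$ apart.

Let $\xi_0$ be an inner root closest to $h$, over the whole family. Every other inner root is at least $\sigma/2$ from $h$. Write

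$$W(X)=X^k(X-\xi_0)^j\,\tilde W(X),$$

where $\tilde W$ vanishes at neither $0$ nor $\xi_0$. Here $k\le n$ and $j=O(\ln n)$. If there is no inner root, or if $\xi_0=h$, the middle factor is absent.

The leading coefficient of $\tilde W$ has modulus at least one. Its roots that are not inner are at least $\sqrt\alpha-\alpha$ from $h$. Therefore

$$(\sigma/2)^{O(\ln n)}(\sqrt\alpha-\alpha)^n\le|\tilde W(h)|\le2^nn^a.$$

For each of the $O(\ln n)$ values of $j$, this confines $\ln|W(h)|$ to an interval of length $O(n\ln^2n+n\ln(1/|h|))$. Since $\ln(1/|h|)\ge\ln(1/\alpha)$, the lemma follows. □

## References

[1] B. Awerbuch and R. Kleinberg, "Adaptive Routing with End-to-End Feedback: Distributed Learning and Geometric Approaches," *Proc. STOC*, 2004.

[2] S. Ben-David, D. Pál, and S. Shalev-Shwartz, "Agnostic Online Learning," *Proc. COLT*, 2009.

[3] A. Block, M. Simchowitz, and R. Tedrake, "Smoothed Online Learning for Prediction in Piecewise Affine Systems," *Proc. NeurIPS*, 2023.

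[4] J. Buzzi, "Piecewise Isometries Have Zero Topological Entropy," *Ergodic Theory Dynam. Systems*, vol. 21, 2001.

[5] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[6] R. Cont and M. Heidari, "Deterministic Causal Quantization with Bounded Error: Adaptive Reconstruction and Entropy Bounds," arXiv:2610.35933, 2026.

[7] S. Geulen, B. Vöcking, and M. Winkler, "Regret Minimization for Online Buffering Problems Using the Weighted Majority Algorithm," *Proc. COLT*, 2010.

[8] A. György, T. Linder, and G. Lugosi, "Efficient Adaptive Algorithms and Minimax Bounds for Zero-Delay Lossy Source Coding," *IEEE Trans. Signal Processing*, vol. 52, 2004.

[9] A. György and G. Neu, "Near-Optimal Rates for Limited-Delay Universal Lossy Source Coding," *IEEE Trans. Inform. Theory*, vol. 60, 2014.

[10] N. S. Jayant and P. Noll, *Digital Coding of Waveforms*. Prentice-Hall, 1984.

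[11] B. Kruglikov and M. Rypdal, "A Piece-Wise Affine Contracting Map with Positive Entropy," *Discrete Contin. Dyn. Syst.*, vol. 16, 2006.

[12] T. Linder and G. Lugosi, "A Zero-Delay Sequential Scheme for Lossy Coding of Individual Sequences," *IEEE Trans. Inform. Theory*, vol. 47, pp. 2533–2538, 2001.

[13] N. Littlestone, "Learning Quickly When Irrelevant Attributes Abound: A New Linear-Threshold Algorithm," *Machine Learning*, vol. 2, 1988.

[14] I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed. Oxford University Press, 1995.

[15] K. Mahler, "An Inequality for the Discriminant of a Polynomial," *Michigan Math. J.*, vol. 11, 1964.

[16] S. Matloub and T. Weissman, "Universal Zero-Delay Joint Source–Channel Coding," *IEEE Trans. Inform. Theory*, vol. 52, 2006.

[17] R. Pollack and M.-F. Roy, "On the Number of Cells Defined by a Set of Polynomials," *C. R. Acad. Sci. Paris*, vol. 316, 1993.

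[18] A. Rakhlin, K. Sridharan, and A. Tewari, "Online Learning: Stochastic, Constrained, and Smoothed Adversaries," *Proc. NIPS*, 2011.

[19] A. Rakhlin, K. Sridharan, and A. Tewari, "Sequential Complexities and Uniform Martingale Laws of Large Numbers," *Probab. Theory Related Fields*, vol. 161, 2015.

[20] A. Reani and N. Merhav, "Efficient On-Line Schemes for Encoding Individual Sequences with Side Information at the Decoder," *IEEE Trans. Inform. Theory*, vol. 57, 2011.

[21] T. Weissman and N. Merhav, "On Limited-Delay Lossy Coding and Filtering of Individual Sequences," *IEEE Trans. Inform. Theory*, vol. 48, 2002. Statements and equation numbers refer to the version of December 11, 2000.
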